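# The Price of Convexity in Randomized Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper proves lower bounds for a class of methods for solving discrete decision processes with continuous states and bounded transition densities. A method belongs to the class if it approximates the transition law without seeing the utility function, and if its estimate of the value at a given state is convex in the utility function. Rust's random Bellman operator is one example. Once the dimension exceeds a multiple of $\log(1/\epsilon)$, every method in the class needs order $\epsilon^{-4}$ evaluations of the density to reach expected error $\epsilon$. It also needs order $\epsilon^{-4}$ bits to store its approximation, even if it knows the density exactly. Rust's algorithm attains the evaluation bound. For Hölder problems of order $r\le1$ in fixed dimension, the optimal cost within the class is the square of the cost of randomized integration.

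**Keywords:** dynamic programming, random Bellman operator, computational complexity, lower bounds, convexity, mutual information

## 1. Introduction

This paper asks how far the random grid method of Rust (1997) can be improved. A *discrete decision process* (DDP) has states $s\in S=[0,1]^d$, a finite action set $A$, a utility function $u$, a transition density $p$ and a discount factor $\beta$. Its value function solves

$$V(s)=\max_{a\in A}\Big[u(s,a)+\beta\int V(s')\,p(s'|s,a)\,ds'\Big].\tag{1.1}$$

Chow and Tsitsiklis (1989) showed that deterministic algorithms for (1.1) have a worst case cost exponential in $d$. Rust draws $N$ uniform points, evaluates $p$ at all $N^2$ pairs, and solves the resulting finite problem. For bounded Lipschitz densities the error falls like $N^{-1/2}$, so the cost grows like $\epsilon^{-4}$, the square of the cost of Monte Carlo integration. He left the question of tight bounds open.

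The factor $N^2$ looks wasteful. One might hope to reduce it by choosing better points, examining $p$ adaptively, discarding most entries of the matrix, or compressing it. We show that none of these devices improves the worst case exponent as long as the method keeps two features of Rust's:

1. The transition law is approximated without reference to $u$.
2. The computed value is a convex function of $u$, as the true value is.

We call such a method a *convex scheme*. The first feature allows one approximation to serve for every trial utility function in a structural estimation. The second is automatic if the method solves some substitute decision problem. The approximation need only be accurate at one initial state, in expectation, and for each $u$ separately.

Suppose that $p\le K$, that $u$ and the oscillation of $V$ are bounded by one, and that the Lipschitz constants may grow linearly in $d$. Let $comp^{cvx}(\epsilon)$ be the least number of evaluations of $p$ with which a convex scheme reaches error $\epsilon$. For $K\ge16$, $\beta\ge\max\{1/2,\,1-1/\log K\}$, small $\epsilon$, and $d\ge C\log(K/((1-\beta)\epsilon))$, we prove

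$$\frac{c\,|A|K^2}{(\log K)^4(1-\beta)^4\epsilon^4}\;\le\;comp^{cvx}(\epsilon)\;\le\;\frac{C\,|A|K^2\log^2(K|A|)}{(1-\beta)^4\epsilon^4}.\tag{1.2}$$

The upper bound is attained by Rust's own algorithm. Among convex schemes for these problems it is therefore optimal up to a constant in $\epsilon$ and $\beta$, and up to logarithms in $K$ and $|A|$. The exponent of $K$ matters because polynomial growth of $K$ in $d$ is a severe restriction (Bray, 2022). With Lipschitz constants independent of $d$, the lower bound in $\epsilon$ loses only a logarithmic factor.

The obstruction does not come only from the cost of learning $p$. In the same range, a convex scheme that knows $p$ exactly must retain order $\epsilon^{-4}$ bits about it.

Rust also conjectured that for smooth problems the optimal cost is obtained by squaring a bound for integration, and is reached by an algorithm like that of Bakhvalov (1959). We read this as predicting the cost $\epsilon^{-4d/(d+2r)}$ for problems with $r$ derivatives. For convex schemes we prove this lower bound for every $r>0$, and show that it is attained for $r\le1$.

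The exponent 4 recurs in later mesh methods (Belomestny, Schoenmakers and Zorina, 2025). Lower bounds are known for particular constructions, such as conditionally sampled scenario trees (Reaiche, 2016). We know of no earlier bound for all convex schemes on these problems beyond the $\epsilon^{-2}$ inherited from integration.

Multilevel Monte Carlo does better by subtracting one approximate maximum from another, which gives up convexity. It estimates nested expectations of fixed depth at cost $\epsilon^{-2}$ times powers of $\log(1/\epsilon)$ (Giles and Goda, 2019; Şen, Hu and Kuhn, 2026). It has been applied to Bellman equations by Beck, Jentzen, Kleinberg and Kruse (2025). Belomestny (2026) obtains the exponent 2 in fixed dimension for simulators that are Wasserstein nonexpansive and uniformly continuous in total variation. Our theorems are not bounds on these methods. They show that an improved exponent requires giving up one of the two features above, much as Godunov's (1959) theorem shows that linear difference schemes of higher order must give up monotonicity.

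Section 2 defines the problem classes and convex schemes. Section 3 gives the main tool, a lower bound on the information contained in a random convex function. Section 4 states the complexity bounds, and Section 5 discusses what remains open. All proofs are in the appendix.

## 2. Bellman Operators and Convex Schemes

Throughout, $A=\{0,\dots,|A|-1\}$ with $|A|\ge2$, $\beta\in[1/2,1)$, and the initial state $s_0$ is the origin. We write $P_aV(s)$ for the integral in (1.1). The letters $c,C$ denote positive constants that may change from line to line and are absolute unless stated otherwise. Logarithms are natural unless a base is shown.

**Definition 2.1:** *The class $\mathcal D(d,K)$ consists of the pairs $(u,p)$ satisfying:*

- **(A1)** $|u|\le1$ *and* $0\le p\le K$.
- **(A2)** $|u(s,a)-u(t,a)|\le4d\,\|s-t\|$ *and* $|p(s'|s,a)-p(s'|t,a)|\le4dK\,\|s-t\|$.
- **(A3)** $\sup V-\inf V\le1$.

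Conditions (A1) and (A2) are Rust's, with constants growing polynomially in $d$, as he allows. Condition (A3) fixes the scale of $V$ and plays the role of his constant $K_v$. Our lower bounds remain valid without it, since removing it enlarges the class.

**Definition 2.2:** *The class $\mathcal H(d,r)$ consists of the two-action problems with $1/2\le p\le3/2$ for which $u(\cdot,a)$ and $p(\cdot|\cdot,a)-1$ have Hölder norm of order $r$ at most one, on $S$ and $S\times S$ respectively.*

For $r\le1$ this norm is the larger of the supremum norm and the Euclidean Hölder constant. For larger $r$ it includes derivatives in the usual way. In $\mathcal H(d,r)$ any two transition laws are within total variation distance $1/2$, so $\sup V-\inf V\le4$.

For either class, let $\mathcal U$ be the convex set of utility functions that satisfy the conditions imposed on $u$ alone.

**Definition 2.3:** *A **convex scheme** is a randomized algorithm that evaluates $p$ at adaptively chosen arguments, is not shown $u$, and returns a convex functional $\hat V:\mathcal U\to\mathbb R$. Its **error** is the supremum over the class of $E|\hat V(u)-V(s_0)|$. Its **cost** is the supremum of the expected number of evaluations of $p$. We write $comp^{cvx}(\epsilon,\cdot)$ for the least cost of error at most $\epsilon$.*

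Arithmetic is free, and $\hat V$ may depend on the whole function $u$. A simulator adds nothing when $K$ is fixed, because rejection sampling produces a draw from $p$ with $K$ expected evaluations.

Maxima, nonnegative linear combinations, log-sum-exp functions and limits preserve convexity. Hence any method that runs the Bellman recursion with nonnegative weights, chosen without reference to $u$, is a convex scheme. This covers:

- Rust's multigrid algorithm, with iteration counts fixed in advance;
- the quadrature of Tauchen and Hussey (1991);
- the stochastic mesh of Broadie and Glasserman (2004);
- the smoothed self-approximating operator of Kristensen, Mogensen, Moon and Schjerning (2021);
- scenario trees and lattices built from $p$.

It does not cover regression methods with signed weights.

Our upper bounds use Rust's normalized operator. Given $s_1,\dots,s_N$, put

$$w_j(s,a)=\frac{p(s_j|s,a)}{\sum_{k=1}^Np(s_k|s,a)},\tag{2.1}$$

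with $w_j=1/N$ if the denominator vanishes. Let $\hat V_N(u)$ be the value at $s_0$ of the finite DDP on $\{s_0,\dots,s_N\}$ with utility $u$ and these transition probabilities. This is a convex scheme of cost $|A|N(N+1)$. Define

$$\Delta_i=\max_a\Big|\sum_{j=1}^Nw_j(s_i,a)V(s_j)-P_aV(s_i)\Big|.$$

**Lemma 2.1:** *We always have $|\hat V_N(u)-V(s_0)|\le\max_i\Delta_i/(1-\beta)$. If $p\le K$ and the denominators in (2.1) are at least $N/2$ at $s_0,\dots,s_N$, then for every $q\ge1$,*

$$|\hat V_N(u)-V(s_0)|\le\Delta_0+\frac1{1-\beta}\Big(\frac{2K}N\sum_{j=1}^N\Delta_j^q\Big)^{1/q}.\tag{2.2}$$

## 3. Random Convex Functions

Consider $N$ equally likely states. In state $i$ one action pays $z_i$ and the other has continuation value $\eta\sigma_i$, where $\eta$ is small and $\sigma_i=\pm1$ is a feature of the transition law. The value of this problem is

$$f_\sigma(z)=\frac1N\sum_{i=1}^N\max(z_i,\eta\sigma_i),\qquad z\in[-1,1]^N.\tag{3.1}$$

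How much must be known about $\sigma$ to approximate $f_\sigma$ within a small multiple of $\eta$? Without convexity, very little. Sample $t$ indices and form

$$\frac1N\sum_i\max(z_i,0)+\frac1t\sum_{i\text{ sampled}}\big[\max(z_i,\eta\sigma_i)-\max(z_i,0)\big].\tag{3.2}$$

This has expected error at most $\eta/\sqrt t$ at each $z$, so a constant number of signs suffices. For convex approximations the answer is different. We write $I(\cdot\,;\cdot)$ for mutual information.

**Theorem 3.1:** *Let $0<\eta\le1/8$ and $N\ge10^6/\eta^2$, and let $\sigma$ be uniform on $\{-1,1\}^N$. Let $X$ be a random element that determines a convex function $\Phi$ on $[-1,1]^N$. If*

$$E\Big\{\sup_z\,E\big[\,|\Phi(z)-f_\sigma(z)|\;\big|\;\sigma\big]\Big\}\le\frac\eta{1000},\tag{3.3}$$

*then $I(\sigma;X)\ge1/(200\eta^2)$.*

The supremum in (3.3) is outside the inner expectation, so only pointwise accuracy is assumed. The order $\eta^{-2}$ is attained by averaging (3.1) over sampled indices.

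The proof tests $\Phi$ at three random points. At the first, the two actions are tied. The other two are far from the ties and have random signs. The correct values at the three points would violate convexity by $\eta/8$ if the second point were the midpoint of the other two. We can arrange this by letting the random signs imitate $\sigma$, which a function that knows little about $\sigma$ cannot notice.

Where a sign is known, the imitation may fail, and a coordinate of the third point moves by $2\eta$. Randomizing the magnitudes conceals this displacement at an entropy cost of order $\eta^2$ per known sign. The imitation uses the sequential coupling of Marton (1986).

## 4. Complexity Bounds for Convex Schemes

Theorem 3.1 accounts for one factor $\epsilon^{-2}$. For the other, we place order $\epsilon^{-2}$ independent copies of (3.1) in one transition density, in such a way that the utility function can select any of them. For $K\ge16$ put

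$$\ell=\lfloor\log_2(K/16)\rfloor,\qquad\Lambda=\frac{\beta^{\ell+2}}{1-\beta^{\ell+3}}.\tag{4.1}$$

**Theorem 4.1:** *If $K\ge16$, $\epsilon\le c\Lambda$ and $d\ge C\log(K\Lambda/\epsilon)$, then*

$$comp^{cvx}(\epsilon,\mathcal D(d,K))\ge c\,|A|K^2(\Lambda/\epsilon)^4.$$

**Theorem 4.2:** *Let $K\ge1$ and $(1-\beta)\epsilon\le1$. If the grid consists of*

$$N=\Big\lceil\frac{CK\log(K|A|)}{(1-\beta)^2\epsilon^2}\Big\rceil$$

*independent uniform points, then $\hat V_N$ has error at most $\epsilon$ on $\mathcal D(d,K)$, for every $d$.*

**Corollary:** *Let $K\ge16$, $(1-\beta)\epsilon\log K\le c$ and $d\ge C\log(K/((1-\beta)\epsilon))$. If $(1-\beta)\log K\le1$, then (1.2) holds. For fixed $K$ and $|A|$, uniformly in $\beta\in[1/2,1)$,*

$$comp^{cvx}(\epsilon,\mathcal D(d,K))=\Theta\Big(\frac1{(1-\beta)^4\epsilon^4}\Big).$$

The next result allows unlimited access to $p$ and unlimited preprocessing. It charges only for what is kept.

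**Theorem 4.3:** *Assume the conditions of Theorem 4.1. Suppose that a randomized procedure is given $p$, but not $u$, and writes a string of $B$ bits. Suppose that this string and the random seed determine a convex functional with error at most $\epsilon$ on $\mathcal D(d,K)$. Then*

$$B\ge c\,|A|K(\Lambda/\epsilon)^4.$$

**Corollary:** *Under the same conditions, suppose that the procedure instead returns a finite DDP with action set $A$, states in $S$, utilities given by $u$ at those states, and at most $T$ nonzero transition probabilities. If its value at a designated state has error at most $\epsilon$, then*

$$T\,d\,\log\frac{Td}{(1-\beta)^2\epsilon}\ge c\,|A|K(\Lambda/\epsilon)^4.$$

In particular, with $\beta,K,|A|$ fixed and $d$ a sufficiently large multiple of $\log(1/\epsilon)$, such a model has at least order $\epsilon^{-4}/\log^2(1/\epsilon)$ transitions, however it is constructed.

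The last theorem treats smooth densities that are close to uniform.

**Theorem 4.4:** *Write $\delta=(1-\beta)\epsilon$.*

*(i) Fix $d$ and $r>0$. With constants depending only on $d$ and $r$, for $\delta\le c$,*

$$comp^{cvx}(\epsilon,\mathcal H(d,r))\ge c\,\delta^{-4d/(d+2r)}.$$

*If $r\le1$, this order is attained by $\hat V_N$ with one uniform point in each of $N$ equal subcubes.*

*(ii) With absolute constants, for $\delta\le c$ and $d\ge3\log_2(1/\delta)$,*

$$comp^{cvx}(\epsilon,\mathcal H(d,1))\ge c\,\big(\delta\log(1/\delta)\big)^{-4}.$$

Bakhvalov (1959) showed that integrating a function of Hölder order $r$ to accuracy $\delta$ has randomized complexity $\Theta(\delta^{-2d/(d+2r)})$. The bound in (i) is its square. The problems in (ii) satisfy Rust's assumptions with constants that do not depend on $d$.

## 5. Extensions and Conjectures

This paper has determined the cost of convex schemes. It has not determined the unrestricted randomized complexity of DDPs. Our hard problems are built from nested expectations of depth two, and (3.2) shows that Theorem 3.1 fails without convexity. The proof also relies on ties between actions, so it does not apply when the maximum in (1.1) is smoothed by choice shocks of fixed scale.

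We conjecture that the exponent 4 persists when the evaluation points may depend on $u$, provided the output is convex in $u$ for each density and each seed. Our proof does not cover this case, because it needs the same information about $p$ to be used at all three test points.

Three quantitative questions remain:

- Without (A3), the oscillation of $V$ can be of order $1/(1-\beta)$. Our lower bound and the rescaled upper bound then leave the exponent of $1/(1-\beta)$ between 4 and 8.
- For $r>1$ we do not know whether Theorem 4.4(i) is sharp. The control variates in Bakhvalov's algorithm introduce negative weights.
- We have measured error at one state. The lower bounds apply also to Rust's uniform criterion, but they do not identify the extra dependence on $d$ that it may require.

## 6. Appendix: Proofs

We use standard properties of entropy and relative entropy $D(\cdot\|\cdot)$, including the chain rule, Pinsker's inequality and $D\le\chi^2$ (see Cover and Thomas, 2006).

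**Proof of Lemma 2.1:** Let $e_i$ be the absolute difference at $s_i$ between $V$ and the value function of the finite DDP. Put

$$W=\max_{i,a}\sum_jw_j(s_i,a)\Delta_j,\qquad W'=\max_{i,a}\sum_jw_j(s_i,a)e_j.$$

Subtracting the two Bellman equations gives $e_i\le\Delta_i+\beta W'$. Averaging gives $W'\le W+\beta W'$. Hence $e_0\le\Delta_0+\beta W/(1-\beta)$, which proves the first claim. Under the additional hypothesis $w_j\le2K/N$, and Jensen's inequality gives $W^q\le(2K/N)\sum_j\Delta_j^q$. ∎

**Proof of Theorem 3.1:**

*Step 1: three test points.* Let $t$ be the symmetric triangular density on $[1/4,3/4]$. It has mean $1/2$, and $\int t'(x)^2dx=128$. Independently for each $i$, and independently of $(\sigma,X)$, draw

- a fair coin, which declares $i$ *active* or *inactive*;
- $v_i$ uniform on $[-1,1]$;
- $y_i$ with density $t$;
- a fair sign $\tau_i$.

For inactive $i$ put $z^0_i=z^1_i=z^2_i=v_i$. For active $i$ put

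$$z^0_i=\eta\sigma_i,\qquad z^1_i=\tau_iy_i/2,\qquad z^2_i=\tau_i(y_i-\eta).$$

The points $z^1$ and $z^2$ are independent of $X$ and have product laws $\nu_1^N$ and $\nu_2^N$. Because of the inactive coordinates, $\nu_2$ has density at least $1/4$ on $[-1,1]$.

Let $f_k=Ef_\sigma(z^k)$ and $f_*=\frac12E\max(v_1,\eta\sigma_1)$. Since $y_i/2\ge\eta$ and $y_i-\eta\ge\eta$, the maximum in an active coordinate of $z^1$ or $z^2$ is $z_i^k$ if $\tau_i=1$, and $\eta\sigma_i$ otherwise. Therefore

$$f_0=f_*,\qquad f_1=f_*+\frac1{16},\qquad f_2=f_*+\frac18-\frac\eta4,$$

and so

$$f_1-\frac{f_0+f_2}2=\frac\eta8.\tag{6.1}$$

Each $z^k$ is independent of $X$ given $\sigma$, so (3.3) gives $E|\Phi(z^k)-f_\sigma(z^k)|\le\eta/1000$. Also, $f_\sigma(z^k)$ is an average of $N$ IID variables in $[-1,1]$, so $E|f_\sigma(z^k)-f_k|\le N^{-1/2}\le\eta/1000$. By Markov's inequality,

$$P\big(|\Phi(z^k)-f_k|\ge\eta/16\big)\le0.032,\qquad k=0,1,2.\tag{6.2}$$

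*Step 2: imitating $\sigma$.* Let $\mu_i=E[\sigma_i\mid X,\sigma_1,\dots,\sigma_{i-1}]$. The chain rule and Pinsker's inequality give

$$\sum_iE\mu_i^2\le2I(\sigma;X).\tag{6.3}$$

Keep the coins, the $v_i$ and the $y_i$, but define new signs $\tilde\tau_i$. If $\sigma_i\mu_i>0$, set $\tilde\tau_i=-\sigma_i$ with probability $|\mu_i|/(1+|\mu_i|)$, using fresh randomness. In all other cases set $\tilde\tau_i=\sigma_i$.

Let $\mathcal F_i$ be generated by $X$ and all the variables with index less than $i$. Then $E[\sigma_i|\mathcal F_i]=\mu_i$. Given $\mathcal F_i$, the sign $\tilde\tau_i$ is fair. The event $\tilde\tau_i\ne\sigma_i$ has conditional probability $|\mu_i|/2$, and on it $\tilde\tau_i$ equals $\rho_i:=-\operatorname{sgn}\mu_i$.

Define $\tilde z^1$ as $z^1$ was defined, with $\tilde\tau$ in place of $\tau$, and put

$$\tilde z^2=2\tilde z^1-z^0.$$

Each $\tilde z^1_i$ has law $\nu_1$ given $\mathcal F_i$. Hence $(X,\tilde z^1)$ has the same law as $(X,z^1)$.

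*Step 3: the third point is nearly a test point.* For inactive $i$ we have $\tilde z^2_i=v_i$. For active $i$ we have $\tilde z^2_i=\tilde\tau_i(y_i-\eta)$ if $\tilde\tau_i=\sigma_i$, and $\tilde z^2_i=\rho_i(y_i+\eta)$ otherwise. Thus $\tilde z^2\in[-1,1]^N$, and the density of $\tilde z^2_i$ given $\mathcal F_i$ is

$$\nu_2(x)+\frac{|\mu_i|}4\big[t(\rho_ix-\eta)-t(\rho_ix+\eta)\big].$$

Since $\nu_2\ge1/4$, its $\chi^2$ divergence from $\nu_2$ is at most

$$4\cdot\frac{\mu_i^2}{16}\cdot(2\eta)^2\int t'(x)^2dx=128\,\eta^2\mu_i^2.$$

The variables $X,\tilde z^2_1,\dots,\tilde z^2_{i-1}$ are $\mathcal F_i$-measurable. The chain rule, convexity of relative entropy and (6.3) therefore give

$$D\big(\mathrm{law}(X,\tilde z^2)\,\big\|\,\mathrm{law}(X,z^2)\big)\le256\,\eta^2I(\sigma;X).$$

By Pinsker's inequality, the total variation distance between these two laws is at most $\zeta:=\sqrt{128\,\eta^2I(\sigma;X)}$.

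*Step 4: convexity.* By (6.2) and Steps 2 and 3, with probability at least $1-0.096-\zeta$ the values $\Phi(z^0)$, $\Phi(\tilde z^1)$, $\Phi(\tilde z^2)$ are strictly within $\eta/16$ of $f_0,f_1,f_2$. On this event (6.1) gives

$$\Phi(\tilde z^1)>\tfrac12\Phi(z^0)+\tfrac12\Phi(\tilde z^2).$$

This is impossible, because $\tilde z^1$ is the midpoint of $z^0$ and $\tilde z^2$. Hence $\zeta\ge0.9$, and $I(\sigma;X)\ge0.81/(128\eta^2)\ge1/(200\eta^2)$. ∎

**Proof of Theorems 4.1 and 4.3:** The construction combines Theorem 3.1 with three familiar devices: Hadamard encoding, as in sketching lower bounds (Li, Wang and Woodruff, 2021); addition of information over independent subproblems (Bar-Yossef, Jayram, Kumar and Sivakumar, 2004); and a binary tree of decisions (Kearns, Mansour and Ng, 2002).

*Step 1: parameters.* Put $G=2^\ell$, so that $K/32<G\le K/16$, and put $L=10^4$. Let $M$ be the largest power of two for which

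$$\eta:=\frac1{L\sqrt M}\ge\frac{32000\,\epsilon}\Lambda.$$

It exists because $\epsilon\le c\Lambda$, and it satisfies $\eta\le C\epsilon/\Lambda$. Let $N$ be the least power of two with $N\ge10^6/\eta^2$, and let $m=2+\ell+\log_2N$. The hypothesis on $d$ ensures that $d\ge m+1$.

*Step 2: encoding the signs.* Let $H$ be an $M\times M$ Hadamard matrix. For $g\le G$, $1\le a<|A|$ and $k\le M$, draw independent uniform vectors $\sigma^{gak}\in\{-1,1\}^N$. Put

$$x^{ga}_{ij}=M^{-1/2}\sum_k\sigma^{gak}_iH_{kj}.$$

Let $\theta^{ga}_{ij}$ be $x^{ga}_{ij}/L$, truncated to $[-1,1]$ and rounded to the nearest multiple of $L^{-2}$. Define

$$Q^{gak}_i=\frac1M\sum_j\theta^{ga}_{ij}H_{kj}\in[-1,1].$$

Without truncation and rounding, $Q^{gak}_i$ would equal $\eta\sigma^{gak}_i$. We have $|\theta-x/L|\le x^2/(4L^2)+L^{-2}$ and $Ex^4\le3$, so $E(\theta-x/L)^2\le4L^{-4}$. Parseval's identity gives

$$\frac1M\sum_kE\big(Q_i^{gak}-\eta\sigma_i^{gak}\big)^2\le\frac4{L^4M}=\Big(\frac{2\eta}L\Big)^2.$$

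The summands do not depend on $g,a,i$. Hence at least $M/2$ indices $k$, which we call *good*, satisfy

$$E\big|Q_i^{gak}-\eta\sigma_i^{gak}\big|\le4\eta/L\le\eta/2000.\tag{6.4}$$

*Step 3: the transition density.* Cut each of the first $m$ coordinates at $1/2$, dividing $S$ into $2^m$ cells. Put

$$\varphi_m(s)=\min\Big\{1,\;4m\min_{j\le m}|s_j-\tfrac12|\Big\},\tag{6.5}$$

where $s_j$ here denotes a coordinate of $s$. The *core* of a union of cells is the part where $\varphi_m=1$. It occupies a fraction $(1-1/(2m))^m\ge1/2$ of the volume. Use three quarters of the cells as follows.

- One quarter is split into $2G$ equal blocks. Of these, $2G-1$ are the *nodes* of a binary tree of depth $\ell$ with leaves $g=1,\dots,G$. The root contains $s_0$.
- One quarter consists of $GN$ cells, the *rows* $(g,i)$.
- One quarter is split into $2M$ equal blocks, the *columns* $(j,b)$, with $j\le M$ and $b=\pm1$.

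Divide the range of coordinate $m+1$ into $G$ equal *slots*. For each *entry* $(g,a,i,j)$ draw an independent uniform slot $h^{ga}_{ij}$.

The transitions from core states are as follows. Each is uniform on the core of its destination, except as stated in the fourth rule.

1. At an internal node, action 0 leads to the left child and every other action to the right child.
2. Leaf $g$ leads to the union of the rows $(g,i)$.
3. At a row, action 0 leads to the union of all columns.
4. At row $(g,i)$, action $a\ge1$ leads to column $(j,b)$ with probability $(1+b\,\theta^{ga}_{ij})/(2M)$. The new state is uniform on the part of that column's core lying in slot $h^{ga}_{ij}$.
5. Columns and unused cells lead to the root.

The core of a node has volume at least $1/(16G)$, and the part of a column's core in one slot has volume at least $1/(16MG)$. The other destinations are larger. All these densities are therefore at most $16G\le K$.

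At a general state $s$, use the transition of the core of its cell with probability $\varphi_m(s)$, and go to the core of the root otherwise. The function $\varphi_m$ is $4m$-Lipschitz and vanishes on the boundaries between cells, so $p$ satisfies (A2).

*Step 4: the utilities.* Fix $(g,a,k)$ and $z\in[-1,1]^N$. Let $u_z$ be $\varphi_m/16$ times the function equal to

- $bH_{kj}$ on column $(j,b)$;
- $\beta z_i$ for action 0 at row $(g,i)$;
- $0$ for action $a$ at row $(g,i)$;
- $-2\beta$ for every other pair of a row and an action;
- $0$ elsewhere.

Then $u_z\in\mathcal U$, and $u_z$ is affine in $z$.

From the root, the process visits a row at time $\ell+1$, visits a column at time $\ell+2$, and returns at time $\ell+3$. Measure the utility of one cycle in units of $\beta^{\ell+2}/16$. At row $(g,i)$, action 0 yields $z_i$ and action $a$ yields $Q^{gak}_i$. Every other pair of a row and an action yields at most $-1$. It is therefore optimal to steer to leaf $g$, and

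$$V(s_0)=\frac\Lambda{16}\cdot\frac1N\sum_i\max\big(z_i,Q_i^{gak}\big).\tag{6.6}$$

To check (A3), note that $(1-\beta^{\ell+3})|V(s_0)|\le1/16$. Every core state reaches the root in a fixed number of steps, at most $\ell+3$, and collects utility of absolute value at most $3/16$ on the way. Thus $|V-V(s_0)|\le4/16$ on the cores. All transitions land in cores, so one further Bellman step gives $|V-V(s_0)|\le7/16$ everywhere. Hence $(u_z,p)\in\mathcal D(d,K)$.

*Step 5: the information required.* Run the scheme on this random $p$, and let $X$ be any random element that determines its output $\hat V$. For fixed $(g,a,k)$, the function $\Phi(z)=16\hat V(u_z)/\Lambda$ is convex. Write $\sigma=\sigma^{gak}$. The error guarantee and (6.6) imply that, for every $z$,

$$E\big[|\Phi(z)-f_\sigma(z)|\,\big|\,\sigma\big]\le\frac{16\epsilon}\Lambda+\frac1N\sum_iE\big[|Q_i^{gak}-\eta\sigma_i|\,\big|\,\sigma\big].$$

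The right side does not depend on $z$. If $k$ is good, its expectation is at most $\eta/1000$, by (6.4) and the choice of $M$. Theorem 3.1 gives $I(\sigma^{gak};X)\ge1/(200\eta^2)$.

Let $\Sigma$ be the collection of all the vectors $\sigma^{gak}$. They are independent, so

$$I(\Sigma;X)\ge\sum_{g,a,k}I(\sigma^{gak};X)\ge\frac{G(|A|-1)M}{400\,\eta^2}\ge c\,|A|K(\Lambda/\epsilon)^4.\tag{6.7}$$

For Theorem 4.3, let $X$ consist of the seed and the string. The seed is independent of $\Sigma$, so $I(\Sigma;X)\le B\log2$. This proves that theorem.

*Step 6: the information in $n$ evaluations.* An evaluation of $p(s'|s,a)$ depends on $(\theta,h)$ only if $s$ lies in a row $(g,i)$, $a\ge1$, and $s'$ lies in a column $(j,b)$. Call it a *probe* of entry $(g,a,i,j)$, and a *hit* if $s'$ lies in slot $h^{ga}_{ij}$. A probe that misses returns a value known in advance. A hit reveals no more than that entry's slot and $\theta^{ga}_{ij}$.

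Fix an entry, the seed, $\Sigma$, and all other slots. Until the entry is hit, the distinct slots probed in it follow a fixed sequence, of some length $J\le G$. The entry is hit with probability $J/G$. The expected number of probes of it is at least

$$\sum_{j=1}^J\Big(1-\frac{j-1}G\Big)\ge\frac J2.$$

Summing over entries, a scheme of cost $n$ hits at most $2n/G$ distinct entries in expectation.

Let $X$ consist of the seed, all the slots, and the list of values of $\theta$ at the entries hit, in order of first hit. This determines the run. The seed and slots are independent of $\Sigma$. Given them, the possible lists form a prefix-free set over an alphabet of $2L^2+1$ letters. The entropy of such a list is at most its expected length times the logarithm of the alphabet size. Therefore

$$I(\Sigma;X)\le\frac{2n}G\log(2L^2+1).$$

Together with (6.7) and $G>K/32$, this proves Theorem 4.1. ∎

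**Proof of Theorem 4.2:** Put $q=\max\{2,\log(2K|A|)\}$ and

$$Z_{ia}=\frac1N\sum_{j=1}^Np(s_j|s_i,a)\big[V(s_j)-P_aV(s_i)\big].\tag{6.8}$$

Given $s_i$, the summands with $j\ne i$ are independent and centered. By (A1) and (A3), they have variance at most $K$, and every summand is bounded by $K$. Integrating Bernstein's inequality gives, for $N\ge qK$,

$$\big(E|Z_{ia}|^q\big)^{1/q}\le C\Big(\sqrt{qK/N}+qK/N\Big)\le C\sqrt{qK/N}.$$

Let $\Omega$ be the event that all denominators in (2.1) at $s_0,\dots,s_N$ are at least $N/2$. On $\Omega$ we have $\Delta_i\le2\max_a|Z_{ia}|$. Since $(2K|A|)^{1/q}\le e$, inequality (2.2) and Jensen's inequality bound the expected error on $\Omega$ by $C\sqrt{qK/N}/(1-\beta)$.

Off $\Omega$ the error is at most $1/(1-\beta)$, because $\Delta_i\le1$. Bernstein's inequality and a union bound give

$$P(\Omega^c)\le(N+1)|A|e^{-cN/K}.$$

When $N\ge CqK$, this is at most $C\sqrt{qK/N}$. The stated choice of $N$ now gives error at most $\epsilon$. ∎

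**Proof of Corollary to Theorem 4.2:** We have $\Lambda\le1/(1-\beta)$ and $\ell+3\le\log_2K$. Also, $1-\beta^{\ell+3}\le(\ell+3)(1-\beta)$ and $\beta\ge4^{-(1-\beta)}$. Hence $\Lambda\ge c/((1-\beta)\log K)$ when $(1-\beta)\log K\le1$, and (1.2) follows from Theorems 4.1 and 4.2.

For the second claim, apply Theorem 4.1 to $\mathcal D(d,16)\subset\mathcal D(d,K)$. For this subclass $\Lambda\ge1/(12(1-\beta))$. ∎

**Proof of Corollary to Theorem 4.3:** The finite DDP has at most $T$ pairs of a state and an action. Round the coordinates of its states to precision $(1-\beta)\epsilon/(8d^{3/2})$. By (A2), this changes its value by at most $\epsilon/2$ for every $u\in\mathcal U$.

Next, round its nonzero transition probabilities to multiples of $1/R$, where $R=\lceil2T/((1-\beta)^2\epsilon)\rceil$, preserving their sums. Each transition vector moves by at most $T/R$ in $\ell^1$, so the value changes by at most a further $\epsilon/2$.

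The rounded model has a value that is convex in $u$, and it can be written with $CTd\log(Td/((1-\beta)^2\epsilon))$ bits. Apply Theorem 4.3 with $2\epsilon$. ∎

**Proof of Theorem 4.4:**

*Step 1: a family of problems.* In Steps 1 to 3, $s_1$ denotes the first coordinate of $s$. Choose a smooth function $\chi(s_1)$ of Hölder norm at most $1/2$, equal to a constant $\chi_0>0$ on $[0,1/4]$ and to zero on $[3/4,1]$.

Let $\psi_1,\dots,\psi_N$ be functions with values in $[0,1]$, each with integral $\gamma/N$, that are positive on disjoint subsets of $\{3/8\le s_1\le5/8\}$. Let $\psi_j^+$ and $\psi_j^-$ be their translates into $\{s_1\le1/4\}$ and $\{s_1\ge3/4\}$. Let $\alpha>0$ be such that the functions

$$\alpha\sum_iz_i\psi_i(s),\qquad\pi_\theta(s,s')=\alpha\sum_{i,j}\theta_{ij}\psi_i(s)\big[\psi_j^+(s')-\psi_j^-(s')\big]$$

have Hölder norm at most $1/2$ for all coefficients in $[-1,1]$. Define a member of $\mathcal H(d,r)$ by

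$$p(s'|s,0)=1,\qquad u(s,0)=\chi(s_1)+\beta\alpha\gamma\chi_0\sum_iz_i\psi_i(s),$$

$$p(s'|s,1)=1+\pi_\theta(s,s'),\qquad u(s,1)=\chi(s_1).$$

Put $Q_i=N^{-1}\sum_j\theta_{ij}$ and $\bar V=\int V$. On the two outer slabs $V=\chi+\beta\bar V$, so $\int(\psi_j^+-\psi_j^-)V=\chi_0\gamma/N$. Substituting in (1.1),

$$V(s)=\chi(s_1)+\beta\bar V+\beta\alpha\gamma\chi_0\sum_i\psi_i(s)\max(z_i,Q_i).$$

Integrating this equation and solving for $\bar V$ gives

$$V(s_0)=V_*+\frac{\Lambda'}N\sum_i\max(z_i,Q_i),\qquad\Lambda'=\frac{\beta^2\alpha\gamma^2\chi_0}{1-\beta},$$

where $V_*$ does not depend on $z$ or $\theta$.

*Step 2: the lower bound for this family.* Let $\eta=2000/\sqrt N$, with $N$ large enough that $\eta\le1/8$. Draw $\sigma$ uniformly. Given $\sigma$, let the $\theta_{ij}$ be independent signs with means $\eta\sigma_i$. Then $E|Q_i-\eta\sigma_i|\le\eta/2000$. Suppose that

$$\epsilon\le\Lambda'/\sqrt N.\tag{6.9}$$

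As in Step 5 of the proof of Theorem 4.1, the convex function $\Phi=(\hat V-V_*)/\Lambda'$ of $z$ then satisfies (3.3).

An evaluation of $p$ reveals at most one $\theta_{ij}$. Let $X$ consist of the seed and the revealed signs. Given $\sigma$ and the past, each newly revealed sign has relative entropy at most $\eta^2$ from a fair sign. The chain rule gives $I(\sigma;X)\le\eta^2n$ for a scheme of cost $n$. By Theorem 3.1,

$$n\ge\frac1{200\,\eta^4}=cN^2.$$

*Step 3: choice of the functions $\psi_i$.* For (i), divide the middle slab into $N=k^d$ congruent boxes, and place a rescaled copy of one smooth bump in each, as in Bakhvalov's lower bound. Then $\gamma$ is constant and we may take $\alpha=cN^{-r/d}$. Condition (6.9) holds if $\delta\le cN^{-1/2-r/d}$. The largest such $N$ is of order $\delta^{-2d/(d+2r)}$.

For (ii), let $N=2^m$, and divide the cube into $N$ cells using coordinates $2,\dots,m+1$. Let $\psi_i$ be the product of three factors: the indicator of cell $i$, the function (6.5) in those coordinates, and the tent function of $s_1$ of height one on $[3/8,5/8]$. Then $\gamma\ge1/16$ and we may take $\alpha=c/m$. Condition (6.9) holds if $\delta\le c\,2^{-m/2}/m$. The largest such $m$ satisfies $m+1\le3\log_2(1/\delta)\le d$ and $N\ge c(\delta\log(1/\delta))^{-2}$.

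*Step 4: the upper bound in (i).* Let $r\le1$, and draw the grid points $s_1,\dots,s_N$ independently, one in each subcube. The denominators in (2.1) are at least $N/2$ because $p\ge1/2$.

Since $V$ has oscillation at most 4, equation (1.1) shows that its Hölder constant is at most 5. Hence the function

$$s'\mapsto p(s'|s_i,a)\big[V(s')-P_aV(s_i)\big]$$

has integral zero and oscillates by at most $CN^{-r/d}$ on each subcube. In (6.8), subtract from each summand the mean of this function over the corresponding subcube. This does not change the sum. Given $s_i$, the resulting terms with $j\ne i$ are independent and centered, and all terms are bounded by $CN^{-r/d}$. Thus $EZ_{ia}^2\le CN^{-1-2r/d}$.

Lemma 2.1 with $q=2$ bounds the expected error by $CN^{-1/2-r/d}/(1-\beta)$. Taking $N$ of order $\delta^{-2d/(d+2r)}$ completes the proof. ∎
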